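# Ishikawa Iteration with Errors for Compact or Demicompact Strict Pseudocontractions: a Short Proof for $q\ge2$ and a Counterexample for $1<q<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex subset of a real $q$-uniformly smooth Banach space, and let $T:K\to K$ be a compact or demicompact strict pseudocontraction with a fixed point. A theorem of Zeng, Lee and Wong asserts, for every $q>1$, that bounded Ishikawa iterates with errors converge strongly under certain step-size and summability conditions. For $q\ge2$ we derive this theorem, under weaker conditions, from one telescoping inequality. For $1<q<2$ we show that the theorem is false as stated, even for the error-free Mann iteration on a compact set. In that range the original argument uses an inequality which does not follow from its hypotheses. If that inequality is assumed, our short proof applies to every $q>1$.

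**Key Words:** Ishikawa iteration, strict pseudocontraction, $q$-uniformly smooth Banach space, summable perturbation, counterexample.

**MR(2020) Subject Classification:** 47H09, 47H10, 47J26.

## 1. Introduction

Let $E$ be a real smooth Banach space and $q>1$. For $x\in E$, write $j_q(x)$ for the unique functional with $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. Put $j=j_2$, so that $j_q(x)=\|x\|^{q-2}j(x)$ for $x\ne0$. Given $K\subset E$ and $T:K\to K$, we write $A=I-T$, and $F(T)$ for the set of fixed points.

**Definition 1.1** (see [1]). $T$ is *strictly pseudocontractive* with constant $\lambda>0$ if
$$\langle Ax-Ay,\,j(x-y)\rangle\ge\lambda\|Ax-Ay\|^2,\qquad x,y\in K.\tag{1.1}$$

**Definition 1.2.** $T$ is *compact* if it maps bounded sets to relatively compact sets. It is *demicompact* if every bounded sequence $\{x_n\}\subset K$ for which $\{Ax_n\}$ converges has a convergent subsequence.

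Given $x_1\in K$ and $\{u_n\}\subset K$, with $K$ convex, the Ishikawa iteration with errors is
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ x_{n+1}=(1-\alpha_n-\gamma_n)x_n+\alpha_nTy_n+\gamma_nu_n,\quad n\ge1.\end{cases}\tag{1.2}$$

In 2001, Osilike and Udomene [2] studied the case $\gamma_n=0$. In 2006, Zeng, Lee and Wong stated the following extension. Here $L=1+1/\lambda$, and $c_q$ is the constant in (2.1) below.

**Theorem 1.1** (as asserted in [3, Theorems 3.1 and 3.2]). Let $q>1$, and let $K$ be a nonempty closed convex subset of a real $q$-uniformly smooth Banach space. Suppose that $T:K\to K$ satisfies (1.1), has a fixed point, and is compact or demicompact. Suppose that $\{u_n\}\subset K$ is bounded and that $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy

(i) $\alpha_n+\gamma_n\le1$;

(ii) $\limsup\alpha_n<\lambda(q/c_q)^{1/(q-1)}$, $\limsup\beta_n<1/L$ and $\sum\alpha_n=\infty$;

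(iii) $\sum\gamma_n<\infty$ and $\sum\alpha_n\beta_n^{\min\{1,q-1\}}<\infty$.

If the sequence $\{x_n\}$ in (1.2) is bounded, then it converges strongly to a fixed point of $T$.

**Remark 1.1.** The argument in [3] rests on the inequality
$$\langle Ax-Ay,\,j_q(x-y)\rangle\ge\lambda^{q-1}\|Ax-Ay\|^q,\qquad x,y\in K,\tag{1.3}$$
which is formula (2.1) there. It is obtained from (1.1) by raising $\|x-y\|\ge\lambda\|Ax-Ay\|$ to the power $q-2$. This step requires $q\ge2$.

Later, Tang, Cai and Liu [4] treated errors in both lines of (1.2), answering a question from [3]. Zhang and Guo [5] and Sipoş [6] studied the Mann iteration by reducing it to the iteration of a nonexpansive mapping, following an idea from [1]. For nonexpansive mappings, Bravo, Cominetti and Pavez-Signé [7, Section 4.2] regarded the Ishikawa iteration as an inexact Mann iteration, whose residuals they bounded by a random-walk estimate.

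This paper determines for which $q$ Theorem 1.1 holds.

(1) For $q\ge2$ it holds, and Theorem 3.1 gives a short proof without the condition on $\limsup\beta_n$. The same proof covers $1<q<2$ under (1.3). No nonzero space is $q$-uniformly smooth with $q>2$, so the substance of the range $q\ge2$ is $q=2$. This includes Hilbert spaces and $L_p$ for $2\le p<\infty$.

(2) For every $q\in(1,2)$ it is false (Theorem 3.2), so some additional hypothesis is unavoidable there. The same example contradicts [2, Corollary 2] in the form quoted in [3].

The ingredients of the short proof are known: the viewpoint of [7], the one-step estimate behind [1, 5, 6], and quasi-Fejér summation (see [8]). The simplification is that they combine into one inequality, which gives both a subsequence of vanishing residuals and convergence of the whole sequence. The proof needs no convergence theorem for nonexpansive mappings and no asymptotic regularity. It also avoids the lower estimate for convex combinations, the Hölder continuity of $j_q$ and the sequence lemma used in [3]. The counterexample is independent of the short proof, and we know of no earlier one.

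## 2. Preliminaries

By (1.1), $\lambda\|Ax-Ay\|\le\|x-y\|$. Hence $A$ is $1/\lambda$-Lipschitz and $T$ is $L$-Lipschitz. If $q\ge2$ and $x\ne y$, then
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\lambda\|x-y\|^{q-2}\|Ax-Ay\|^2\ge\lambda^{q-1}\|Ax-Ay\|^q.$$
Thus (1.1) implies (1.3) when $q\ge2$.

A Banach space is *$q$-uniformly smooth* if its modulus of smoothness at $t$ is at most a constant multiple of $t^q$. We use this notion only through Xu's characterization.

**Theorem 2.1** [9]. A real smooth Banach space $E$ is $q$-uniformly smooth if and only if, for some $c_q>0$,
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+c_q\|y\|^q,\qquad x,y\in E.\tag{2.1}$$

## 3. Main Results

We begin with the convergence theorem. Its conditions on the parameters follow from those of Theorem 1.1, since $\beta_n\le\beta_n^{\min\{1,q-1\}}$.

**Theorem 3.1.** Let $q>1$, and let $K$ be a nonempty closed convex subset of a real $q$-uniformly smooth Banach space. Suppose that $T:K\to K$ satisfies (1.1), has a fixed point, and is compact or demicompact. If $q<2$, assume also (1.3). Suppose that $\{u_n\}\subset K$ is bounded and that $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy

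(i) $\alpha_n+\gamma_n\le1$;

(ii) $\limsup\alpha_n<\lambda(q/c_q)^{1/(q-1)}$ and $\sum\alpha_n=\infty$;

(iii) $\sum\gamma_n<\infty$ and $\sum\alpha_n\beta_n<\infty$.

If the sequence $\{x_n\}$ in (1.2) is bounded, then it converges strongly to a fixed point of $T$.

**Proof.** Compare $x_{n+1}$ with the Mann step $z_n=x_n-\alpha_nAx_n$. The difference is $e_n=x_{n+1}-z_n=\alpha_n(Ty_n-Tx_n)+\gamma_n(u_n-x_n)$, so
$$\|e_n\|\le L\alpha_n\beta_n\|Ax_n\|+\gamma_n\|u_n-x_n\|.\tag{3.1}$$
By boundedness and (iii), $\sum\|e_n\|<\infty$.

By (ii), there are $c>0$ and $n_0$ with $q\lambda^{q-1}-c_q\alpha_n^{q-1}\ge c$ for $n\ge n_0$. For any $p\in F(T)$, (2.1) and (1.3) then give
$$\|z_n-p\|^q\le\|x_n-p\|^q-c\,\alpha_n\|Ax_n\|^q,\qquad n\ge n_0.\tag{3.2}$$
Since $\|\cdot\|^q$ is Lipschitz on bounded sets, $\|x_{n+1}-p\|^q\le\|z_n-p\|^q+C_p\|e_n\|$ with $C_p$ independent of $n$. Summing, we get
$$\|x_n-p\|^q+c\sum_{k=m}^{n-1}\alpha_k\|Ax_k\|^q\le\|x_m-p\|^q+C_p\sum_{k\ge m}\|e_k\|,\qquad n>m\ge n_0.\tag{3.3}$$

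In particular $\sum\alpha_k\|Ax_k\|^q<\infty$. As $\sum\alpha_k=\infty$, some subsequence satisfies $Ax_{m_i}\to0$. A further subsequence converges, either by demicompactness, or by compactness and $x_{m_i}=Ax_{m_i}+Tx_{m_i}$. Its limit $p$ lies in $K$, and $Ap=0$ by continuity. For this $p$, the right side of (3.3) tends to $0$ as $m$ runs through that subsequence. Hence $x_n\to p$. ∎

**Remark 3.1.** Boundedness of $\{x_n\}$ is automatic in Theorem 3.1. Indeed, (3.1) and (3.2) do not use it, and for $n\ge n_0$ they give
$$\|x_{n+1}-p\|\le(1+L\alpha_n\beta_n/\lambda+\gamma_n)\|x_n-p\|+\gamma_n\|u_n-p\|.$$
Condition (iii) now bounds $\{x_n\}$.

**Remark 3.2.** As in [4], one may take $y_n=(1-\beta_n-\theta_n)x_n+\beta_nTx_n+\theta_nv_n$, with $\{v_n\}\subset K$ bounded and $0\le\theta_n\le1-\beta_n$. This adds $L\alpha_n\theta_n\|v_n-x_n\|$ to (3.1), so the proof is unchanged if $\sum\alpha_n\theta_n<\infty$.

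**Remark 3.3.** For $1<q<2$ and bounded $\{x_n\}$, assumption (1.3) may be replaced by $\sum\alpha_n^q<\infty$. If $B>0$ bounds $\|x_n-p\|$, then (1.1) and (2.1) give
$$\|z_n-p\|^q\le\|x_n-p\|^q-q\lambda B^{q-2}\alpha_n\|Ax_n\|^2+c_q\alpha_n^q\|Ax_n\|^q.$$
The last term is summable, and one concludes as before.

The rest of the paper shows that Theorem 1.1 fails for $1<q<2$. We construct slowly rotating blocks whose weighted norms grow for a while under Mann steps. This growth is then used to push the iterates back and forth along a segment of fixed points.

Fix $q\in(1,2)$. For $\zeta=(\zeta_l)_{l\ge1}$ in complex $\ell_2$, let $|\zeta|$ be its usual norm, and put
$$[\zeta]=\Big(\sum_{l\ge1}2^{-lq}|\zeta_l|^q\Big)^{1/q},\qquad S\zeta=(\zeta_2,\zeta_3,\dots).$$
Then $[\zeta]\le|\zeta|$, $|S\zeta|\le|\zeta|$ and $[S\zeta]\le2[\zeta]$. Let $X$ be the real Banach space of sequences $s=(s_k)_{k\ge1}$ of elements of $\ell_2$ such that
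$$\|s\|^q:=|s|^q+\sum_k[s_k]^q<\infty,\qquad\text{where }|s|^2=\sum_k|s_k|^2.$$
The sequences with finitely many nonzero terms $s_k$ are dense in $X$. From now on,
$$E=\mathbb R\times X,\qquad\|(t,s)\|^q=|t|^q+\|s\|^q.$$

This space is isometric to a closed subspace of an $\ell_q$-sum of real Hilbert spaces, on which $j_q$ acts coordinatewise. In a Hilbert space, (2.1) holds with $c_q=6$. For $\|y\|<\|x\|$ this follows from the concavity of $t^{q/2}$ and $\|x\|^{q-2}\|y\|^2\le\|y\|^q$. For $\|y\|\ge\|x\|$ it follows from $\|x+y\|^q\le4\|y\|^q$ and $q|\langle y,j_q(x)\rangle|\le2\|y\|^q$. Summing over coordinates shows that $E$ is $q$-uniformly smooth with $c_q=6$.

Now fix $\alpha\in(0,1]$, and set
$$\delta=\alpha/4,\qquad\eta=\min\{1/5,\ \delta^{1/(2-q)}\},\qquad\omega_k=\eta^k,$$
$$M_k=i\omega_kI+\omega_k^2\big((2+\delta)I-S\big).$$
The operator $M_k$ has norm at most $2\omega_k$ for both $|\cdot|$ and $[\cdot]$. Hence $Ms=(M_ks_k)_k$ defines a bounded operator on $X$. Finally, put
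$$h(s)=\sum_k\omega_k^2|s_k|^2,\qquad r_k(s)=\delta\omega_k^2[s_k]^q,\qquad r(s)=\sum_kr_k(s)\le\|s\|^q.$$

**Lemma 3.1.** If $s\in X$ and $\|s\|\le1$, then

(a) $\langle Ms,j_q(s)\rangle\ge h(s)+r(s)$;

(b) $\|Ms\|\le8\sqrt{h(s)+r(s)}$.

**Proof.** We may assume $s\ne0$.

(a) The rotations $i\omega_kI$ contribute nothing to the pairing. The part $|s|^q$ of the norm contributes $|s|^{q-2}\sum_k\operatorname{Re}\langle M_ks_k,s_k\rangle\ge h(s)$, because $|s|\le1$. By Hölder's inequality, the part $[s_k]^q$ contributes at least
$$\omega_k^2\big((2+\delta)[s_k]^q-[s_k]^{q-1}[Ss_k]\big)\ge r_k(s).$$

(b) Put $\theta=\sqrt{h(s)+r(s)}$, so that $|Ms|\le2\theta$. Split $\sum_k\omega_k^q[s_k]^q$ into three parts.

- The terms with $\omega_k\le\theta$ total at most $\theta^q$.
- If $\omega_k\ge\theta/\eta$, then $\omega_k^q\le\delta\omega_k^2\theta^{q-2}$. These terms total at most $\theta^{q-2}r(s)\le\theta^q$.
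- At most one index remains, and its term is at most $(\omega_k|s_k|)^q\le\theta^q$.

Therefore $\|Ms\|^q\le4(2\theta)^q\le(8\theta)^q$. ∎

**Lemma 3.2.** Let $Q=I-M$ and $P=I-\alpha M$. Then

(a) $Q^ns\to0$ and $\sum_nr_k(P^ns)<\infty$ for every $s\in X$ and every $k$;

(b) there is $s^*\in X$ with $\sum_nr(P^ns^*)=\infty$.

**Proof.** (a) The $k$-th block of $Q$ is $Q_k=\xi I+\omega_k^2S$, where $\xi=1-(2+\delta)\omega_k^2-i\omega_k$. Since $|\xi|^2\le(1-2\omega_k^2)^2+\omega_k^2\le(1-\frac54\omega_k^2)^2$, we have
$$|Q_k\zeta|\le(1-\omega_k^2/4)|\zeta|,\qquad[Q_k\zeta]\le(1+\omega_k^2)[\zeta].\tag{3.4}$$
Thus $P_k=(1-\alpha)I+\alpha Q_k$ has norm less than $1$ on $\ell_2$, which proves the second assertion.

If $n\omega_k^2\le1$, then (3.4) gives $[Q_k^ns_k]\le3[s_k]$. If $n\omega_k^2>1$, it gives
$$[Q_k^ns_k]\le\exp(-n\omega_k^2/4)\,|s|\le4|s|/(n\omega_k^2).$$
For fixed $n$, the numbers $1/(n\omega_k^2)$ that are less than $1$ form a geometric progression with sum at most $2$. Hence $\|Q^ns\|\le|s|+3\|s\|+8|s|\le12\|s\|$. By (3.4), $Q^ns\to0$ when $s$ has finitely many nonzero terms. By density, the same holds for all $s$.

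(b) Fix $m,k\ge1$, and let $v$ be the $(m+1)$-th unit vector of $\ell_2$, so that $[v]=2^{-m-1}$. Put $a=\alpha\omega_k^2$, $\kappa=2-\delta$ and $\mu=\kappa a\in(0,1)$. Then $P_k=\xi'I+aS$, where
$$|\xi'|^2=(1-(2+\delta)a)^2+4\delta a\ge(1-\mu)^2.$$
The first coordinate of $P_k^nv$ is $\binom nm(\xi')^{n-m}a^m$. Consequently
$$[P_k^nv]\ge(2/\kappa)^m[v]\,b_n,\qquad b_n=\binom nm(1-\mu)^{n-m}\mu^m\le1.$$

In independent trials with success probability $\mu$, the number $\mu b_n$ is the probability that the $(m+1)$-th success occurs at trial $n+1$. This waiting time has mean $(m+1)/\mu$. By Markov's inequality, the terms $\mu b_n$ with $n+1\le2(m+1)/\mu$ total at least $1/2$. The Cauchy–Schwarz inequality therefore gives
$$\mu\sum_nb_n^q\ge\mu\sum_nb_n^2\ge\frac1{8(m+1)}.$$
Since $\delta\omega_k^2=a/4\ge\mu/8$, we obtain, for every $k$,
$$\sum_n\delta\omega_k^2[P_k^nv]^q\ge\Gamma_m[v]^q,\qquad\Gamma_m=\frac{(2/\kappa)^{mq}}{64(m+1)}.$$

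Suppose that (b) is false. Apply the uniform boundedness principle to the continuous seminorms $s\mapsto(\sum_{n\le l}r(P^ns))^{1/q}$, $l\ge1$. It yields $C$ with $\sum_nr(P^ns)\le C\|s\|^q$ on $X$. For $s=(v,\dots,v,0,0,\dots)$ with $N$ copies of $v$, this implies
$$N\Gamma_m[v]^q\le C\big(N^{q/2}+N[v]^q\big).$$
Divide by $N$ and let $N\to\infty$. As $q<2$, we get $\Gamma_m\le C$ for all $m$. This is impossible because $\kappa<2$. ∎

**Theorem 3.2.** Let $1<q<2$ and $\lambda=(2-q)/200$, and let $E$ be the $q$-uniformly smooth space above. For every $\alpha\in(0,1]$ there are a compact convex set $K\subset E$, a mapping $T:K\to K$ satisfying (1.1) with $F(T)\ne\emptyset$, and a point $x_1\in K$, such that the sequence
$$x_{n+1}=(1-\alpha)x_n+\alpha Tx_n$$
does not converge, even weakly.

**Proof.** Scale the vector $s^*$ of Lemma 3.2 so that $\|Q^ns^*\|\le1$ for all $n\ge0$. Let $D$ be the closed convex hull of the null sequence $\{Q^ns^*\}_{n\ge0}$. Then $D$ is compact, lies in the unit ball, contains $0$, and satisfies $Q(D)\subset D$. Put $K=[0,1]\times D$.

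For a sequence $\varepsilon\in\{0,1\}^{\mathbb N}$, to be chosen at the end, define
$$g(t,s)=\frac12\sum_k(t-\varepsilon_k)r_k(s),\qquad T(t,s)=(t-g(t,s),\,Qs).$$
Since $r(s)\le1$ on $D$, the number $t-g(t,s)$ is a convex combination of $t$, $0$ and $1$. So $T$ maps $K$ into $K$, and it fixes $[0,1]\times\{0\}$.

*Step 1: $T$ satisfies (1.1) for every $\varepsilon$.* Take distinct points $x=(t,s)$ and $y=(t',s')$ in $K$, and write
$$\frac{x-y}{\|x-y\|}=(\tau,\sigma),\qquad\frac{Ax-Ay}{\|x-y\|}=(w,M\sigma),\qquad w=\frac{g(x)-g(y)}{\|x-y\|}.$$
Put $U_k=\max\{[s_k],[s_k']\}$ and $R=\sum_k\delta\omega_k^2U_k^q\le1$. The quantity
$$(t-\varepsilon_k)[s_k]^q-(t'-\varepsilon_k)[s_k']^q-(t-t')U_k^q$$
equals $[s_k]^q-[s_k']^q$ multiplied by either $t'-\varepsilon_k$ or $t-\varepsilon_k$. Its modulus is therefore at most $qU_k^{q-1}[s_k-s_k']$. Multiply by $\delta\omega_k^2/\|x-y\|$, sum over $k$, and apply Hölder's inequality to get
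$$|2w-\tau R|\le qR^{1-1/q}r(\sigma)^{1/q}.\tag{3.5}$$
By Young's inequality, $q(|\tau|^qR)^{1-1/q}r(\sigma)^{1/q}\le(q-1)|\tau|^qR+r(\sigma)$. Hence
$$2w\operatorname{sgn}(\tau)|\tau|^{q-1}\ge(2-q)|\tau|^qR-r(\sigma).$$

Let $\Psi=|\tau|^qR+h(\sigma)+r(\sigma)$. Since $j=j_q$ on the unit sphere, Lemma 3.1(a) gives
$$\langle(w,M\sigma),j(\tau,\sigma)\rangle=w\operatorname{sgn}(\tau)|\tau|^{q-1}+\langle M\sigma,j_q(\sigma)\rangle\ge\frac{2-q}2\,\Psi.\tag{3.6}$$
The numbers $|\tau|$, $R$ and $r(\sigma)$ are at most $1$, and $q<2$. So $|\tau|R\le\sqrt\Psi$ and $r(\sigma)^{1/q}\le\sqrt\Psi$, and (3.5) gives $|w|\le2\sqrt\Psi$. By Lemma 3.1(b), $\|(w,M\sigma)\|^2\le100\Psi$. Together with (3.6), this proves (1.1) with $\lambda=(2-q)/200$.

*Step 2: the iteration diverges for some $\varepsilon$.* Let $x_1=(0,s^*)$. Then $x_n=(t_n,P^{n-1}s^*)$, where
$$t_{n+1}=(1-\rho_n)t_n+\sum_k\varepsilon_k\rho_{n,k},\qquad\rho_{n,k}=\frac\alpha2r_k(P^{n-1}s^*),\qquad\rho_n=\sum_k\rho_{n,k}\le\frac12.$$
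The coefficients $\rho_{n,k}$ do not depend on $\varepsilon$. Thus each $t_n$ is a continuous function of $\varepsilon$ on the compact metric space $\{0,1\}^{\mathbb N}$. By Lemma 3.2, $\sum_n\rho_n=\infty$, while $\sum_n\rho_{n,k}<\infty$ for each $k$.

Suppose that $\varepsilon_k$ equals a constant $\bar\varepsilon$ for all $k>k_0$. Then
$$|t_{n+1}-\bar\varepsilon|\le(1-\rho_n)|t_n-\bar\varepsilon|+\sum_{k\le k_0}\rho_{n,k}.$$
Iterating from any index $m$ gives $\limsup_n|t_n-\bar\varepsilon|\le\sum_{n\ge m}\sum_{k\le k_0}\rho_{n,k}$. Letting $m\to\infty$ shows that $t_n\to\bar\varepsilon$.

It follows that, for every $N$, the open sets
$$\{\varepsilon:\ t_n<1/3\text{ for some }n>N\},\qquad\{\varepsilon:\ t_n>2/3\text{ for some }n>N\}$$
are dense. By Baire's theorem, some $\varepsilon$ lies in all of them. For this $\varepsilon$, the first coordinate $t_n$ of $x_n$ diverges. ∎

**Remark 3.4.** Neither $E$ nor $\lambda$ depends on $\alpha$, so we may choose $\alpha<\lambda(q/c_q)^{1/(q-1)}$. Take $\alpha_n=\alpha$, $\beta_n=\gamma_n=0$ and $u_n=x_1$. Since $K$ is compact, $\{x_n\}$ is bounded and $T$ is both compact and demicompact. Thus every hypothesis of Theorem 1.1 holds, and its conclusion fails. By Theorem 3.1, this $T$ violates (1.3).

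**Remark 3.5.** Step 2 is a category proof of an instance of Steinhaus's classical theorem that no regular summability matrix sums every sequence of zeros and ones.

The example uses infinitely many dimensions and a whole segment of fixed points, which suggests the following problem.

**Open Question:** For $1<q<2$, does Theorem 1.1 hold without (1.3) if the space is finite-dimensional, or if $T$ has exactly one fixed point?
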